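# Computational Sample Complexity: Sharp Gaps from Minimal Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decatur, Goldreich and Ron showed that if one-way functions exist, then requiring a learner to run in polynomial time can multiply the number of uniformly distributed examples it needs by any prescribed smooth, polynomially bounded function of $n$ and $1/\epsilon$. We identify the exact assumption behind this theorem. Its conclusion holds *if and only if* polynomial-size circuits are hard to learn, in the worst case, under the uniform distribution. From this assumption we also obtain a stronger conclusion. Both the information-theoretic and the computational sample complexity can be prescribed as nearly arbitrary monotone functions of $\epsilon$, and both are attained up to factors of $1+o(1)$ in the sample size and in $\epsilon$.

When $\epsilon$ only ranges down to a fixed inverse polynomial, hitting-set generators of every polynomial stretch suffice. For non-uniform learners and succinctly described classes they are also necessary. As a consequence, NP-enumerable classes exhibit these gaps if NP is hard on average, and also under a weakening of the exponential-time assumption of Blanc, Koch, Strassle and Tan.

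KEYWORDS: PAC Learning, Computational-Statistical Gaps, Hitting-Set Generators, Small-Bias Spaces, XOR Lemma.

## 1 Introduction

PERSPECTIVE AND MOTIVATION. Let $\mathcal C=\bigcup_n C_n$ be a class of Boolean functions on $\{0,1\}^n$. Write $\mathrm{ITSC}(n,\epsilon)$ for the number of uniformly distributed examples needed to learn it with error $\epsilon$ and confidence $9/10$. Write $\mathrm{CSC}(n,\epsilon)$ for the number needed in polynomial time. The main theorem of Decatur, Goldreich and Ron [DGR99, Thm. 1.1] assumes one-way functions. For every $d\ge2$ and every suitable gap function $g$, it gives a class of polynomial-size circuits with $\log_2|C_n|=O(n^{d+1})$ and
$$\mathrm{ITSC}(n,\epsilon)=\Theta(n^d/\epsilon),\qquad \mathrm{CSC}(n,\epsilon)=\Theta(g(n,\epsilon)\cdot n^d/\epsilon) \tag{1}$$
for all inverse-polynomial $\epsilon$. Here $g\ge1$ must be efficiently computable, polynomially bounded in $n$, and non-increasing in $\epsilon$, with $g(n,\epsilon)=O(g(n,2\epsilon))$.

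Later work found gaps for simpler classes and in other models, under cryptographic or specific average-case assumptions [Ser00, SST12, DLS13]. The work closest to ours is that of Blanc, Koch, Strassle and Tan [BKST25]. They obtain computational sample complexity $\Theta(p(n))$, at constant $\epsilon$, from the assumption that $\mathrm{NTIME}(p(n))$ requires randomized time $2^{\Omega(p(n))}$. Their main result is distribution-free, and their Theorem 3 extends it to the uniform distribution.

These results supply sufficient conditions. We ask which assumption is necessary for (1), and which pairs of functions can occur as ITSC and CSC.

SUMMARY OF OUR RESULTS. All learning is from uniformly distributed examples, and hypotheses are arbitrary circuits. Let $E_c(n)$ be the set of fractions in $(0,0.49]$ with denominator at most $n^c$. An efficient learner runs in time polynomial in $n$ and in the denominator of $\epsilon$. Unless we specify otherwise, "efficient" may refer to randomized algorithms or to circuit families, provided the same reading is used in the assumption and in the conclusion.

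Our upper bounds on CSC are achieved by uniform algorithms. A lower bound on CSC over $E_c(n)$ means that, for each efficient learner, only finitely many $n$ have an $\epsilon\in E_c(n)$ at which it learns $C_n$ with fewer examples.

**Definition 1.1** (admissible pairs): *A pair of integer-valued functions $k,K$ on $\mathbb N\times(0,\frac12]$ is* admissible *if both are non-increasing in $\epsilon$, both are polynomial-time computable (given $n$ in unary and a rational $\epsilon$ in binary), and there are rational constants $\delta\in(0,1]$ and $a\geq 1$ such that, for all large $n$ and all $\epsilon$,*
$$n^\delta/\epsilon\le k(n,\epsilon)\le n^a/\epsilon\qquad\text{and}\qquad k(n,\epsilon)\le K(n,\epsilon)\le(n/\epsilon)^a .$$
*A class* realizes $(k,K)$ down to $n^{-c}$ *if, for some $\eta=n^{-\Omega(1)}$, all large $n$ and all $\epsilon\in E_c(n)$,*
$$\begin{aligned}(1-\eta)\,k(n,(1+\eta)\epsilon)&\le \mathrm{ITSC}(n,\epsilon)\le(1+\eta)\,k(n,(1-\eta)\epsilon),\\ (1-\eta)\,K(n,(1+\eta)\epsilon)&\le \mathrm{CSC}(n,\epsilon)\le(1+\eta)\,K(n,(1-\eta)\epsilon).\end{aligned}$$

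No smoothness is required. For functions such as $n^d/\epsilon^{d'}$, the bounds say that $\mathrm{ITSC}=(1\pm o(1))k$ and $\mathrm{CSC}=(1\pm o(1))K$. Remark 4.1 shows that the growth conditions exclude little.

A class is *explicit with seed length $\sigma(n)$* if a $\mathrm{poly}(n)$-time algorithm maps the strings of length $\sigma(n)$ to circuits that compute exactly the members of $C_n$. We write $\kappa(n)=\sup_\epsilon \epsilon\, k(n,\epsilon)$.

Let $\mathcal B_\ell$ be the set of functions computed by circuits with $\ell$ inputs and at most $\ell$ gates. We say that *circuits are hard to learn* if every efficient learner fails, for all large $\ell$, to learn $\mathcal B_\ell$ with error $1/\ell$. The particular polynomials are immaterial, by padding. This is a worst-case assumption, since each learner need only fail on one circuit of each length.

**Theorem 1.1** (sharp gaps): *Suppose that circuits are hard to learn. Then for every admissible pair $(k,K)$ there is an explicit class, with seed length at most $n\kappa(n)$, that realizes $(k,K)$ down to $n^{-c}$ for every $c$.*

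Taking $k=\lceil n^d/\epsilon\rceil$ and $K=\lceil g\cdot n^d/\epsilon\rceil$ gives (1), including the bound on $\log_2|C_n|$. The assumption cannot be weakened, even if one asks only for (1) and drops explicitness.

**Theorem 1.2** (necessity): *Suppose that for every $b$ there is a class of polynomial-size circuits with $\mathrm{CSC}(n,\epsilon)=\Omega(\epsilon^{-b})$ over $E_c(n)$ for every $c$. Then circuits are hard to learn.*

One-way functions imply that circuits are hard to learn [Val84, GGM86, HILL99]. No converse is known, and Xiao [Xia09] gave an oracle relative to which learning is hard and one-way functions do not exist. All our results also hold, with the same proofs, if in both the assumptions and the lower bounds each algorithm need only fail at infinitely many lengths. In that form the assumption follows from the worst-case hardness of any language that has a zero-knowledge proof [ABX08].

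Theorem 1.2 uses the fact that one class serves all inverse-polynomial $\epsilon$. We next let the class depend on the range of $\epsilon$. For an oracle $A$, a class is *$A$-explicit* if the map from seeds to circuits may query $A$. The circuits and the learners have no oracle. The SAT-explicit classes are the NP-enumerable classes of [BKST25].

Let $G$ map $\ell$ bits to $\ell^e$ bits. A test *avoids* $G$ at length $\ell$ if at least half of the $\ell^e$-bit strings are each accepted with probability at least $2/3$, while each output of $G$ is accepted with probability at most $1/3$. We call $G$ a *hitting-set generator* if every efficient test avoids it at only finitely many lengths.

**Theorem 1.3** (bounded range of accuracies): *For any oracle $A$, consider the following statements.*

1. *For every $e\geq2$ there is a hitting-set generator with output length $\ell^e$ that is computable in polynomial time with oracle $A$.*
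2. *For every admissible $(k,K)$ and every $c$, some $A$-explicit class with seed length at most $n\kappa(n)$ realizes $(k,K)$ down to $n^{-c}$.*
3. *For every $c$, some $A$-explicit class with seed length at most $n^2$ has $\mathrm{CSC}(n,0.1)\ge n^c$.*

*Item 1 implies Item 2, and Item 2 implies Item 3. When learners and tests are circuit families, all three are equivalent.*

**Corollary 1.4** (gaps from NP): *Item 2 holds for $A=\mathrm{SAT}$ in each of the following cases.*

1. (against circuits) *For some language in NP and some $b$, every polynomial-size circuit family errs on at least a $\lambda^{-b}$ fraction of the $\lambda$-bit inputs, for all large $\lambda$.*
2. (against uniform algorithms) *For every $b$ there is a language in NP that each randomized algorithm with running time $2^{\lambda^b}$ decides correctly at only finitely many input lengths $\lambda$.*

The first assumption is not known to imply one-way functions. The second is implied by the assumption of [BKST25] for all polynomials $p$, and it places no bound on the degree of the verifier's running time. Figure 1 compares the results.

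| | Assumption | Range of $\epsilon$ | Precision |
|---|---|---|---|
| [DGR99, Thm. 1.1] | one-way functions | all inverse polynomials | $\Theta(1)$ |
| [BKST25, Thm. 3] | $\mathrm{NTIME}(p)$ needs time $2^{\Omega(p)}$ | a constant | $\Theta(1)$ |
| Theorem 1.1 | circuits are hard to learn | all inverse polynomials | $1+o(1)$ |
| Theorem 1.3 | hitting-set generators | down to $n^{-c}$ | $1+o(1)$ |

Figure 1: Gaps under the uniform distribution.

LIMITS OF THE RESULTS. The range of a generator computable with a SAT oracle is in $\Sigma_2^p$, and an errorless average-case algorithm for this range avoids the generator. So, by Theorem 1.3, deriving Item 3 against circuits, with $A=\mathrm{SAT}$, from $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ would base average-case hardness of the polynomial hierarchy on worst-case hardness. To our knowledge this is open (cf. [HN21]). We do not treat the noise and query models of [DGR99].

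TECHNIQUES. Theorem 1.1 builds on three ideas of [DGR99]: a function that is hard to learn, a sparse and randomly padded encoding of its description, and an *equalizer* that fixes the information-theoretic cost. We change each of them.

The pseudorandom function is replaced by an XOR of copies of an arbitrary small circuit. The same circuit is placed in all the blocks that the learner cannot decode, so no distribution on hard circuits is needed. The encoding and the equalizer are both replaced by long parities, whose learning thresholds are sharp. Finally, the equalizer is XORed onto the hard function rather than placed beside it. The same points then account for both sample complexities, which makes it possible to get both constants right.

The converse in Theorem 1.3 turns a test into a learner, as do [CIKK16] and [HN21]. It uses the tree construction for weak pseudorandom functions of Damgård and Nielsen [DN02] (see also [MS07]), with keys chosen one at a time against the test.

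ORGANIZATION. Section 2 presents two tools. Sections 3, 4 and 5 prove Theorems 1.1, 1.2 and 1.3, and Section 6 proves Corollary 1.4.

## 2 Tools

Given an admissible pair, let $\ell=\lfloor n^{\delta/10}\rfloor$, let $\alpha$ be the power of two in $(\frac1{2\ell},\frac1\ell]$, and let $\eta=10\alpha$. We assume throughout that $n$ is large. *Overwhelming* probability means $1-2^{-\Omega(\ell)}$.

We parse an input $x\in\{0,1\}^n$ into a *position* $p$ of $\lfloor n/4\rfloor$ bits, read as a number in $[0,1)$, a string $y$ of $\ell^3$ bits, and a string $z$ of $2w$ bits, where $w=\lfloor n/8\rfloor$. The remaining bits, which include $x_n$, are ignored by all the concepts we construct. A *cell* is a set of inputs defined by a condition on $p$ alone. For a set $M$ of inputs we write
$$\mathrm{cor}_M(h,f)=\mathrm{E}_{x\in M}\big[(-1)^{h(x)+f(x)}\big],$$
and we omit $M$ when it is the whole domain.

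### 2.1 Long Parities

We use the small-bias construction of Alon, Goldreich, Håstad and Peralta [AGHP92]. View $z$ as a pair $(z_1,z_2)$ of elements of $\mathrm{GF}(2^w)$; this field can be constructed in polynomial time [Sho90]. For $v\in\{0,1\}^N$ define
$$\chi_v(z)=\Big\langle \sum_{i=1}^N v_i z_1^{\,i-1},\ z_2\Big\rangle ,$$
where $\langle\cdot,\cdot\rangle$ is the inner product of bit strings modulo 2.

This is linear in $v$. Thus $\chi_v(z)=\langle v,\xi(z)\rangle$ for an efficiently computable $\xi(z)\in\{0,1\}^N$, which we call the *row* of the point. Appending zeros to $v$ does not change $\chi_v$. If $v\ne0$, the polynomial in $z_1$ has fewer than $N$ roots, and so
$$\Pr\nolimits_z[\chi_v(z)=0]\le(1+N2^{-w})/2. \tag{2}$$

**Lemma 2.1** (threshold): *Let $\ell^4\le N\le\mathrm{poly}(n)$, let $M$ be a cell of measure $\mu$, and draw $m$ uniform points. Each of the following holds with overwhelming probability.*

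1. *If $\mu m\ge(1+2\alpha)N$, the rows of the points in $M$ span $\{0,1\}^N$.*
2. *If $\mu m\le(1-2\alpha)N$, these rows are linearly independent, even together with the rows of two further uniform points of $M$.*
3. *Let $\mu m\le(1-2\alpha)N$, and let the target $f$ equal $\phi\oplus\chi_v$ on $M$, where $v$ is uniform and independent of $\phi$ and of the target outside $M$. Then the hypothesis $h$ of any given learner that sees the $m$ labeled points satisfies $|\mathrm{cor}_M(h,f)|\le\alpha$.*

**Proof:** Consider a matrix of $t\le 2N$ independently drawn rows. By (2), the expected number of nonzero vectors in its kernel is at most $2^{N-t}(1+2^{-\Omega(n)})$. For $t=N+\ell$, the rows therefore span with overwhelming probability.

For $t=N-\ell$, the kernel always has at least $2^\ell$ elements, and it has at least $2^{\ell+1}$ if the rows are dependent. Its expected size is at most $1+2^\ell(1+2^{-\Omega(n)})$. Hence the rows are dependent with probability at most $2^{-\ell}+2^{-\Omega(n)}$.

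Membership in $M$ is independent of $z$. By a Chernoff bound, except with probability $\exp(-\Omega(\alpha^2N))$, the number of points in $M$ is at least $(1+\alpha)N\ge N+\ell$ in Item 1, and at most $(1-\alpha)N\le N-\ell-2$ in Item 2. Both items follow.

For Item 3, let $x,x'$ be the two further points. Then
$$\mathrm E[\mathrm{cor}_M(h,f)^2]=\mathrm E\big[(-1)^{h(x)+h(x')+f(x)+f(x')}\big].$$
Fix any choice of all the points for which the rows are independent. Then $f(x)$ and $f(x')$ are uniform bits, independent of each other and of the learner's view, so the conditional expectation is zero. By Item 2 the whole expectation is $2^{-\Omega(\ell)}$, and Markov's inequality gives the claim. ■

### 2.2 An XOR Lemma for Learners

Let $f^{\oplus t}(x_1,\dots,x_t)=f(x_1)\oplus\cdots\oplus f(x_t)$. It is known that the reduction in Yao's XOR Lemma can be carried out from random examples (cf. [BL93, GNW95]). We include a proof, a second-moment variant of Levin's argument [Lev87], because Section 5 needs the number of examples to be independent of the size of the given circuit.

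**Lemma 2.2** *Let $f:\{0,1\}^\lambda\to\{0,1\}$, and let $\theta,\rho\in(0,1)$ and $t$ satisfy $(1+\theta)^t\ge\rho^{-2}$. Given a circuit $h$ with $\mathrm{cor}(h,f^{\oplus t})\ge\rho$ and $O(t\lambda/\rho^2)$ random examples of $f$, one can output in time $\mathrm{poly}(|h|,t,\lambda,1/\rho)$ a circuit that, with probability $\Omega(\rho^2/t)$, has error at most $8\theta$ with respect to $f$.*

**Proof:** Let $\sigma=(-1)^f$, and for $0\le i\le t$ define
$$Y_i(x_1,\dots,x_i)=\mathrm E_{x_{i+1},\dots,x_t}\Big[(-1)^{h(x_1,\dots,x_t)}\prod_{j>i}\sigma(x_j)\Big],\qquad a_i=\mathrm E[Y_i^2].$$
For a prefix $\pi=(x_1,\dots,x_{i-1})$ and a uniform $x$, the variable $\sigma(x)Y_i(\pi,x)$ has mean $Y_{i-1}(\pi)$. Denote its variance by $V(\pi)$. Then $\mathrm E[V]=a_i-a_{i-1}$, so $\rho^2\le a_0\le\dots\le a_t=1$.

Some $i$ must satisfy $a_i\le(1+\theta)a_{i-1}$. For this $i$, the quantity $Y_{i-1}(\pi)^2-V(\pi)/(2\theta)$ is at most 1 and has mean at least $\rho^2/2$. It is therefore at least $\rho^2/4$ with probability at least $\rho^2/4$.

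Fix such a prefix $\pi$ and put $b=Y_{i-1}(\pi)$. Then $|b|\ge\rho/2$ and $V(\pi)\le2\theta b^2$. By Chebyshev's inequality, all but an $8\theta$ fraction of the $x$ satisfy $|\sigma(x)Y_i(\pi,x)-b|<|b|/2$. For these $x$, the value $Y_i(\pi,x)$ has magnitude above $\rho/4$ and sign $\mathrm{sign}(b)\,\sigma(x)$.

The algorithm guesses $i$, $\pi$ and $\mathrm{sign}(b)$, and forms $O(\lambda/\rho^2)$ labeled suffixes from its examples. By Hoeffding's inequality and a union bound, with probability at least $1/2$ the average over these suffixes approximates $Y_i(\pi,x)$ to within $\rho/4$ for every $x$. The output circuit predicts $\sigma(x)$ by the sign of this average, multiplied by the guessed sign. ■

## 3 Proof of Theorem 1.1

### 3.1 Motivation: A Single Step

Suppose we want the achievable error to drop from about $1/2$ to about $0$ at $k$ examples for an unbounded learner, and at $K$ examples for an efficient one. Let $s$ describe a circuit $f\in\mathcal B_\ell$. Label almost all points by $\chi_u(z)\oplus f^{\oplus\ell^2}(y)$, where $|u|=k$. On a small cell of measure $\ell^4/K$, use instead the label $\chi_{rs}(z)$, where $r$ is a pad of $\ell^4$ bits.

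The string $u$ carries nearly all the information in the concept, so an unbounded learner needs about $k$ examples. Slightly more than $K$ examples reveal $s$, and then $u$, by Gaussian elimination. With slightly fewer, the labels in the small cell are random bits, and a learner that predicts well must have learned $f$ without their help.

The general construction places one such step in each of many blocks.

### 3.2 The Blocks and the Equalizer

Let $J=\ell^2$, and for $0\le j\le J$ let
$$\epsilon_j=\tfrac12(1-\alpha)^j,\qquad k_j=k(n,\epsilon_j),\qquad K_j=K(n,\epsilon_j).$$
Each $\epsilon_j$ has $O(\ell^2\log\ell)$ binary digits, and $\frac12 4^{-\ell}\le\epsilon_J\le \exp(-\ell/2)$.

For $1\le j\le J$, *block $j$* is the cell $2\epsilon_j\le p<2\epsilon_{j-1}$. Its measure is exactly $\beta_j=2\alpha\epsilon_{j-1}$. Inside it we fix a *main cell* $M_j$ of measure $\mu_j\ge(1-\alpha)\beta_j=2\alpha\epsilon_j$, and we put $d_j=\lceil\mu_jk_j\rceil$. Admissibility gives
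$$\ell^9\le2\alpha n^\delta\le d_j\le4\alpha\kappa(n)+1\le\mathrm{poly}(n). \tag{3}$$

Let $\Phi$ be a nonempty set of functions of $(p,y,z)$, called *masks*. A concept in the class $C(\Phi)$ is specified by a mask $\phi\in\Phi$ and strings $u_j\in\{0,1\}^{d_j}$. It equals $\phi\oplus\chi_{u_j}$ on each $M_j$, and it equals $\phi$ elsewhere. If masks are described by at most $\ell^7$ bits, then by (3) concepts are described by at most $n\kappa(n)$ bits.

Fix $c$ and $\epsilon\in E_c(n)$. Abbreviate $k^+=k(n,(1-\eta)\epsilon)$ and $k^-=k(n,(1+\eta)\epsilon)$, and define $K^+$ and $K^-$ likewise. We use one set of blocks for upper bounds and another for lower bounds.

THE HEAD. Let $i$ be the least index with $\epsilon_i\le(1-\alpha)\epsilon$, and let $H$ be the union of blocks $1,\dots,i$. These *head blocks* have $\epsilon_j\ge(1-\alpha)^2\epsilon$, and hence $k_j\le k^+$ and $K_j\le K^+$. The complement of $H$ has measure $2\epsilon_i$. Our learners predict $x_n$ there, which contributes error exactly $\epsilon_i\le(1-\alpha)\epsilon$. So it suffices for them to err on a subset of $H$ of measure at most $\alpha\epsilon$.

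THE TAIL. Let $i'$ be the largest index with $\epsilon_{i'}\ge(1+5\alpha)\epsilon$, and let $T=\bigcup_{j>i'}M_j$. The *tail blocks* $j>i'$ have $k_j\ge k^-$ and $K_j\ge K^-$. The measure of $T$ is at least $2(1-\alpha)(\epsilon_{i'}-\epsilon_J)\ge2(1+3\alpha)\epsilon$. Thus a hypothesis $h$ with error at most $\epsilon$ on a target $f$ satisfies
$$\mathrm{cor}_T(h,f)\ge1-\frac1{1+3\alpha}\ge2\alpha. \tag{4}$$

**Proposition 3.1** (equalizer): *If $\log_2|\Phi|\le\ell^7$, then $C(\Phi)$ satisfies $(1-\eta)k^-\le\mathrm{ITSC}(n,\epsilon)\le(1+\eta)k^+$.*

**Proof:** For the lower bound, fix a mask and choose the $u_j$ independently and uniformly. If $m\le(1-\eta)k^-$, then every tail block has $\mu_jm\le(1-2\alpha)d_j$. By Item 3 of Lemma 2.1, with overwhelming probability the learner's correlation on the main cell of every tail block is at most $\alpha$. Then (4) fails.

For the upper bound, first draw $m_1=\lceil(1+3\alpha)k^+\rceil$ examples. Every head block has $\mu_jm_1\ge(1+2\alpha)d_j$, so with overwhelming probability the rows in each of their main cells span. For each mask there is then at most one consistent choice of the head strings $u_j$. This leaves at most $2^{\ell^7}$ candidates for the restriction of the target to $H$, and the correct one is among them.

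Now draw $\lceil\alpha k^+\rceil$ further examples and keep any candidate consistent with those that fall in $H$. A candidate that errs on a set of measure above $\alpha\epsilon$ survives with probability at most
$$\exp(-\alpha^2\epsilon k^+)\le\exp(-\alpha^2n^\delta)\le\exp(-\ell^8/4).$$
By a union bound, with overwhelming probability no such candidate survives. In total we used at most $(1+4\alpha)k^++2\le(1+\eta)k^+$ examples. ■

### 3.3 The Masks

Let the *key cell* of block $j$ be an initial interval of the block. Its measure $\nu_j$ is $\ell^4/K_j$, rounded down to a multiple of $2^{-\lfloor n/4\rfloor}$. Since $n^\delta/\epsilon_j\le K_j\le 2^{O(\ell)}$, we have
$$(1-\alpha)\ell^4/K_j\le\nu_j\le\ell^4/K_j\le\ell^{-6}\epsilon_j\le\alpha\beta_j .$$
We may therefore take $M_j$ to be the rest of the block.

Fix an efficient encoding under which each $s\in\{0,1\}^{\ell^2}$ describes a function $f_s\in\mathcal B_\ell$, and each member of $\mathcal B_\ell$ has a description. A mask is specified by strings $r_j\in\{0,1\}^{\ell^4}$ and $s_j\in\{0,1\}^{\ell^2}$, for $1\le j\le J$, and is defined by
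$$\phi(x)=\begin{cases}f_{s_j}^{\oplus\ell^2}(y)&\text{on }M_j,\\ \chi_{r_js_j}(z)&\text{on the key cell of block }j,\\ 0&\text{if }p<2\epsilon_J.\end{cases}$$
This takes $J(\ell^4+\ell^2)\le\ell^7$ bits. Let $C_n=C(\Phi)$. The class is explicit with the required seed length, and Proposition 3.1 gives its information-theoretic sample complexity. The next two lemmas complete the proof of Theorem 1.1.

**Lemma 3.2** $\mathrm{CSC}(n,\epsilon)\le(1+\eta)K^+$.

**Proof:** Draw $m=\lfloor(1+\eta)K^+\rfloor\ge(1+9\alpha)K^+$ examples. Every head block satisfies
$$\nu_jm\ge(1+2\alpha)(\ell^4+\ell^2)\qquad\text{and}\qquad\mu_jm\ge(1+2\alpha)d_j.$$
By Item 1 of Lemma 2.1, with overwhelming probability the rows span in both cells of every head block. Solving the linear system from the key cell gives $r_js_j$. After subtracting $f_{s_j}^{\oplus\ell^2}(y)$ from the labels in $M_j$, a second linear system gives $u_j$. The target is then known exactly on $H$. ■

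**Lemma 3.3** *If circuits are hard to learn, then $\mathrm{CSC}(n,\epsilon)\ge(1-\eta)K^-$ over $E_c(n)$, for every $c$.*

**Proof:** Suppose that for infinitely many $n$, an efficient learner $L$ succeeds at some $\epsilon\in E_c(n)$ with $m=\lfloor(1-\eta)K^-\rfloor$ examples. Fix such a pair $(n,\epsilon)$. We show how to learn an arbitrary $f_s\in\mathcal B_\ell$ from random examples. Write $F=f_s^{\oplus\ell^2}$.

Consider the following random concept in $C_n$. All the $u_j$ are zero. In the tail blocks, $s_j=s$ and the pads $r_j$ are independent and uniform. In the other blocks, $r_j$ and $s_j$ are zero. Whatever the pads are, this concept equals $F(y)$ on $T$.

We simulate its examples without knowing $s$. Choose $x$ uniformly, and proceed as follows.

- If $x\in T$, replace $y$ by $\ell^2$ fresh example points of $f_s$, and use the XOR of their labels.
- If $x$ is in the key cell of a tail block, use a fresh random bit as its label.
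- Otherwise, compute the label directly, since it does not depend on $s$.

In the key cell of a tail block the true label is $\chi_{r_j}(z)\oplus\chi_{0\cdots0s}(z)$, and $\nu_jm\le(1-2\alpha)\ell^4$. Apply Item 2 of Lemma 2.1 with $N=\ell^4$. With overwhelming probability the rows in each such cell are independent, and then the true labels in these cells are independent uniform bits. So the simulated sample is within statistical distance $2^{-\Omega(\ell)}$ of a true one.

Run $L$ on the simulated sample. By (4), with probability at least $0.8$ it outputs a circuit $h$ with $\mathrm{cor}_T(h,F)\ge2\alpha$. Fix all the inputs of $h$ other than $y$ according to a random point of $T$. With probability at least $\alpha$, the resulting circuit has correlation at least $\alpha$ with $F$.

Now apply Lemma 2.2 with $t=\ell^2$, $\rho=\alpha$ and $\theta=1/(24\ell)$. This is allowed because $(1+\theta)^t\ge\exp(\ell/48)$. Altogether, with probability $1/\mathrm{poly}(\ell)$ we obtain a circuit with error at most $1/(3\ell)$ with respect to $f_s$.

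For a given $\ell$, there are only $\mathrm{poly}(\ell)$ pairs $(n,\epsilon)$ with $\lfloor n^{\delta/10}\rfloor=\ell$ and $\epsilon\in E_c(n)$. Run the procedure $\mathrm{poly}(\ell)$ times for each pair, and output the circuit that does best on $\mathrm{poly}(\ell)$ fresh examples. This efficiently learns $\mathcal B_\ell$ with error $1/\ell$ for infinitely many $\ell$, contrary to the assumption. ■

## 4 Proof of Theorem 1.2

In this section $\ell$ is a free parameter. Suppose that an efficient learner $L$ learns $\mathcal B_\ell$ with error $1/\ell$ for infinitely many $\ell$, using at most $\ell^e$ examples, where $e\ge1$. Take the class given by the hypothesis for $b=e+2$, and let $s\geq 1$ be such that its concepts have at most $n^s$ gates.

For a length $\ell$ at which $L$ succeeds, put $n=\lfloor\ell^{1/s}\rfloor$ and $\epsilon=10/\ell$. Then $\epsilon\in E_{s+1}(n)$, and adding $\ell-n$ dummy variables turns each member of $C_n$ into a member of $\mathcal B_\ell$.

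To learn $C_n$ with error $\epsilon$, append random bits to the examples, run $L$, and fix the dummy variables of its hypothesis at random. By Markov's inequality, the result has error at most $2/\ell$ with probability at least $0.45$. Repeat this $\ell$ times and select the best result on $\ell^2$ fresh examples. By a Chernoff bound, its error is at most $\epsilon$ with overwhelming probability. We used at most $2\ell^{e+1}=o(\epsilon^{-b})$ examples, a contradiction. ■

**Remark 4.1** (on admissibility): For an efficiently learnable class of polynomial-size circuits, the inequalities $k\le K\le(n/\epsilon)^a$ are forced by the definitions, and $k\le n^a/\epsilon$ is forced by Occam's Razor [BEHW87]. The lower bound $k\geq n^\delta/\epsilon$ is also forced, up to a factor $O(n^\delta)$, unless the sample complexity has a flat stretch. Specifically, if $m=\mathrm{ITSC}(n,\epsilon)$ satisfies $1\le m\le1/(6\epsilon)$, then $\mathrm{ITSC}(n,\cdot)$ is constant on $[2\epsilon,1/(3m)]$.

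To see this, note that $m$ examples distinguish any two concepts at distance above $2\epsilon$ with advantage $0.8$. So two such concepts are at distance at least $0.8/m$. If a hypothesis has error at most $1/(3m)$, the concept nearest to it is within $2/(3m)$ of the target, and hence within $2\epsilon$.

## 5 Hitting-Set Generators (Proof of Theorem 1.3)

Item 2 implies Item 3 by taking $k=\lceil\sqrt n/\epsilon\rceil$ and $K=\lceil n^{c+1}/\epsilon\rceil$. We prove the other two implications.

### 5.1 From Generators to Gaps (Item 1 implies Item 2)

Here the learner may be unable to run the generator, so revealing the seed would not help it. We therefore omit the key cells and let the generator's output specify the mask directly. A pseudorandom generator is used as a truth table in a similar spirit in [DGR99, Thm. 1.5].

Use the blocks of Section 3.2, with $M_j$ equal to all of block $j$. Choose an integer $b$ such that $n^b\ge K(n,n^{-c})$ and $n^b\ge d_j$ for all $j$. Let
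$$N_j=\min\{\lceil\beta_jK_j\rceil,\ n^b\},$$
and note that $N_j\ge d_j$. Choose $e$ such that $\ell^e\ge Jn^b$, and let $G$ be the generator given by Item 1.

For $W\in\{0,1\}^{\ell^e}$, parse a prefix of $W$ as $v_1\cdots v_J$ with $|v_j|=N_j$. Let $\phi_W$ equal $\chi_{v_j}$ on block $j$, and $0$ outside the blocks. Set
$$\Phi=\{\phi_{G(s)}:s\in\{0,1\}^\ell\}\qquad\text{and}\qquad C_n=C(\Phi).$$
This class is $A$-explicit with the required seed length, and Proposition 3.1 gives the bounds on ITSC.

COMPUTATIONAL UPPER BOUND. On block $j$, every concept equals $\chi_v$ for some $v\in\{0,1\}^{N_j}$. With $m=\lfloor(1+\eta)K^+\rfloor$ examples, every head block has $\beta_jm\ge(1+2\alpha)N_j$. By Item 1 of Lemma 2.1, Gaussian elimination recovers the target on $H$ with overwhelming probability.

COMPUTATIONAL LOWER BOUND. Given an efficient learner $L$, define a test on $W\in\{0,1\}^{\ell^e}$. For every $n$ with $\lfloor n^{\delta/10}\rfloor=\ell$ and every $\epsilon\in E_c(n)$, the test repeats the following $\ell$ times. It runs $L$ on $m=\lfloor(1-\eta)K^-\rfloor$ examples of $\phi_W$ to obtain a hypothesis $h$. It then estimates $\mathrm{cor}_T(h,\phi_W)$ by sampling, to within $\alpha/3$ with overwhelming probability. The test accepts if no estimate exceeds $3\alpha/2$. It is efficient and needs no oracle.

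Every tail block satisfies
$$\beta_jm\le(1-\eta)\min\{\beta_jK_j,\,n^b\}\le(1-2\alpha)N_j.$$
By Item 3 of Lemma 2.1, a uniform $W$ is therefore accepted with overwhelming probability. In particular, at least half of all strings are each accepted with probability at least $2/3$.

On the other hand, $\phi_{G(s)}\in C_n$ for every $s$. If $L$ succeeds with $m$ examples at one of the pairs $(n,\epsilon)$ that the test tries, then by (4) every $G(s)$ is rejected with overwhelming probability. The test then avoids $G$ at length $\ell$. This can happen for only finitely many $\ell$, and hence for only finitely many $n$. ■

### 5.2 From Gaps to Generators (Item 3 implies Item 1)

Learners and tests are now circuit families. Fix $e$, and take the class of Item 3 with $c=30e+37$. For a seed length $\ell$, let $n=\lfloor\ell^{1/5}\rfloor$ and $d=\lceil e\log_2\ell\rceil$.

THE GENERATOR. We give an $n^2$-bit *value* to each node of a complete binary tree of depth $d$. A *slot* is a triple $(i,b,r)$ with $1\le i\le d$, $b\in\{0,1\}$ and $1\le r\le n^2$. There are $S=2dn^2$ slots. The seed specifies the value of the root and a concept $f_{i,b,r}\in C_n$ for each slot. This takes at most $(S+1)n^2\le\ell$ bits.

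If a node at depth $i-1$ has value $x$, then bit $r$ of the value of its child $b$ is $f_{i,b,r}^{\oplus n}(x)$. The generator $G$ outputs the first bit of each of the first $\ell^e$ leaves. It runs in polynomial time with oracle $A$.

Suppose that a test avoids $G$ at length $\ell$. By amplifying the test and fixing its coins, we get a polynomial-size deterministic circuit $D$ that accepts at least half of all strings and no output of $G$. Put $\rho=\ell^{-e-1}$.

**Lemma 5.1** *There is a randomized circuit of size $\mathrm{poly}(\ell)$ with the following property. For every $f\in C_n$, given $\ell^e$ random examples of $f^{\oplus n}$, it outputs with probability at least $\rho$ a circuit whose correlation with $f^{\oplus n}$ is at least $\rho$.*

**Proof:** Order the slots by decreasing first coordinate. For $f_1,\dots,f_g\in C_n$, consider the tree in which the root is uniform, the first $g$ slots hold these concepts, and every bit governed by any other slot is chosen independently and uniformly. Let $P(f_1,\dots,f_g)$ be the probability that $D$ accepts the output of this tree.

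For $g=0$ this probability is at least $1/2$, and for $g=S$ it is always $0$. Hence there are $g<S$ and $f_1,\dots,f_g$ such that
$$P(f_1,\dots,f_g,f)\le P(f_1,\dots,f_g)-\frac1{2S}\qquad\text{for every }f\in C_n. \tag{5}$$
Otherwise we could fill the slots one at a time, losing less than $1/(2S)$ at each step, and end with a positive probability.

Let slot $g+1$ be $(i,b,r)$. No slot with a smaller first coordinate is filled. So in both experiments of (5), the $q=2^{i-1}\le\ell^e$ nodes at depth $i-1$ have independent uniform values.

Define a randomized circuit $D'$ whose input is $q$ pairs $(x_j,b_j)$. It uses the $x_j$ as the values of these nodes, and the $b_j$ as the bits governed by slot $g+1$. It completes the tree below using fresh coins and hard-wired circuits for $f_1,\dots,f_g$, and applies $D$. Let $p_j$ be its acceptance probability when the first $j$ pairs are random examples of $f^{\oplus n}$ and the remaining pairs are uniform. By (5), $p_0-p_q\ge1/(2S)$.

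We finish with Yao's predictor [Yao82]. Choose $j\in\{1,\dots,q\}$ and a bit $b'$ uniformly. On input $x$, run $D'$ on $j-1$ true examples, then $(x,b')$, then uniform pairs. Predict $b'$ if $D'$ rejects, and $1-b'$ otherwise.

Given $j$, the prediction equals $f^{\oplus n}(x)$ with probability $\frac12+p_{j-1}-p_j$. The expected correlation is therefore at least $1/(Sq)\ge2\rho$. Fixing all random choices other than $x$ gives a circuit, and its correlation is at least $\rho$ with probability at least $\rho$. ■

THE LEARNER. Combine Lemma 5.1 with Lemma 2.2, taking $t=n$ and $\theta=1/200$. One trial uses $O(n^2/\rho^2)$ examples of $f$, and with probability $\Omega(\rho^3/n)$ it yields a circuit with error at most $0.04$. Run $O(n/\rho^3)$ trials and select the best result on $O(n)$ fresh examples.

This learns $C_n$ with error $0.1$. The number of examples is
$$O(n^3/\rho^5)\le\ell^{5e+6}\le n^{30e+36}<n^c,$$
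regardless of the size of $D$. By Item 3, this is possible for only finitely many $\ell$. Hence $G$ is a hitting-set generator. ■

## 6 Proof of Corollary 1.4

We verify Item 1 of Theorem 1.3 for $A=\mathrm{SAT}$. Fix $e$ and put $N=\ell^e$, where $\ell$ is the seed length. We use the Nisan–Wigderson generator in the following form.

**Fact 6.1** ([NW94]): *For $u\le N$ and $F:\{0,1\}^u\to\{0,1\}$, there is a map $\mathrm{NW}^F$ from $O(u^2)$ bits to $N$ bits, computable in time $\mathrm{poly}(N)$ with oracle $F$, with the following property. Suppose that $D:\{0,1\}^N\to\{0,1\}$ accepts at least half of its inputs and no output of $\mathrm{NW}^F$. Then a fixed $\mathrm{poly}(N)$-time procedure with oracle $D$, given a suitable advice string of $O(N^2)$ bits, computes a function whose correlation with $F$ is at least $1/N$.*

*Item 1.* Let $\lambda=\lfloor\ell^{1/(2b+5)}\rfloor$, and let $f$ be the characteristic function of the hard language on $\lambda$-bit inputs. Put $t=\lambda^{b+1}$ and $F=f^{\oplus t}$. The generator $\mathrm{NW}^F$ uses $O(\lambda^{2b+4})\le\ell$ seed bits and is computable with a SAT oracle.

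A polynomial-size test that avoids it can be made deterministic. By Fact 6.1, it then gives a polynomial-size circuit with correlation at least $1/N$ with $F$. Lemma 2.2 with $\theta=\lambda^{-b}/9$ turns this into a polynomial-size circuit with error below $\lambda^{-b}$ with respect to $f$. By assumption, this can happen at only finitely many lengths.

*Item 2.* We apply Fact 6.1 to an encoded string, following Trevisan [Tre01] (see also [Hir18]). The idea of recovering an encoded NP witness by exhaustive search over a short hint is taken from [BKST25].

Take the language given for $b=2e+1$, and let $\lambda=\lfloor\ell/2\rfloor$. For $x\in\{0,1\}^\lambda$, let $\omega(x)$ be the lexicographically first witness for $x$, or the zero string if there is none. By [STV01], there is a binary code of length $2^u=\mathrm{poly}(|\omega(x)|,N)$ that can be encoded, and list-decoded from agreement $\frac12+\frac1{2N}$, in polynomial time. Let $F_x$ be the function whose truth table is the encoding of $\omega(x)$, and define
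$$G(x,z)=\mathrm{NW}^{F_x}(z).$$
This uses $\lambda+O(\log^2\ell)\le\ell$ seed bits and is computable with a SAT oracle.

Suppose that a randomized polynomial-time test avoids $G$ at length $\ell$. After amplification, a random fixing of its coins gives, with probability at least $0.9$, a deterministic $D$ that accepts at least half of all strings and no output of $G$.

To decide $x$, try every advice string in Fact 6.1. For each one, write out the truth table of the resulting function and list-decode it. Accept if any of the decoded strings is a witness for $x$. This algorithm never accepts wrongly, and when $D$ is as above it finds $\omega(x)$. It thus decides the language at length $\lambda$ in time $2^{O(N^2)}\le2^{\lambda^{2e+1}}$. By assumption, this can happen at only finitely many lengths. ■

## References

[ABX08] B. Applebaum, B. Barak, and D. Xiao. On basing lower-bounds for learning on worst-case assumptions. In *49th FOCS*, 2008.

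[AGHP92] N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures and Algorithms*, 3(3), 1992.

[BEHW87] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24(6), 1987.

[BKST25] G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.

[BL93] D. Boneh and R. J. Lipton. Amplification of weak learning under the uniform distribution. In *6th COLT*, 1993.

[CIKK16] M. Carmosino, R. Impagliazzo, V. Kabanets, and A. Kolokolova. Learning algorithms from natural proofs. In *31st CCC*, 2016.

[DGR99] S. E. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM J. Comput.*, 29(3):854–879, 1999. Theorem numbers refer to the version of June 1997.

[DLS13] A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. In *NIPS*, 2013.

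[DN02] I. Damgård and J. B. Nielsen. Expanding pseudorandom functions; or: From known-plaintext security to chosen-plaintext security. In *CRYPTO*, 2002.

[GGM86] O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *J. ACM*, 33(4), 1986.

[GNW95] O. Goldreich, N. Nisan, and A. Wigderson. On Yao's XOR-Lemma. ECCC TR95-050, 1995.

[HILL99] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 28(4), 1999.

[Hir18] S. Hirahara. Non-black-box worst-case to average-case reductions within NP. In *59th FOCS*, 2018.

[HN21] S. Hirahara and M. Nanashima. On worst-case learning in relativized Heuristica. In *62nd FOCS*, 2021.

[Lev87] L. A. Levin. One-way functions and pseudorandom generators. *Combinatorica*, 7(4), 1987.

[MS07] U. Maurer and J. Sjödin. A fast and key-efficient reduction of chosen-ciphertext to known-plaintext security. In *EUROCRYPT*, 2007.

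[NW94] N. Nisan and A. Wigderson. Hardness vs. randomness. *J. Comput. Syst. Sci.*, 49(2), 1994.

[Ser00] R. A. Servedio. Computational sample complexity and attribute-efficient learning. *J. Comput. Syst. Sci.*, 60(1), 2000.

[Sho90] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Math. Comp.*, 54, 1990.

[SST12] S. Shalev-Shwartz, O. Shamir, and E. Tromer. Using more data to speed-up training time. In *AISTATS*, 2012.

[STV01] M. Sudan, L. Trevisan, and S. Vadhan. Pseudorandom generators without the XOR lemma. *J. Comput. Syst. Sci.*, 62(2), 2001.

[Tre01] L. Trevisan. Extractors and pseudorandom generators. *J. ACM*, 48(4), 2001.

[Val84] L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11), 1984.

[Xia09] D. Xiao. On basing ZK ≠ BPP on the hardness of PAC learning. In *24th CCC*, 2009. Also ECCC TR09-006.

[Yao82] A. C. Yao. Theory and applications of trapdoor functions. In *23rd FOCS*, 1982.
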